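# Derivative-Free Penalty Decomposition for Cardinality-Constrained Problems: Nearly Optimal Complexity in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth, possibly nonconvex function of $n$ variables, at most $s$ of which may be nonzero, when only exact function values are available. The inexact penalty decomposition methods of Lapucci, Levato and Sciandrone aim at the Lu–Zhang conditions and have no complexity bound. We propose a randomized derivative-free variant whose cluster points are basic feasible for every coercive, continuously differentiable objective.

Suppose also that the gradient has a known Lipschitz constant $L$ and that the initial value exceeds the unconstrained minimum by at most $\Delta$, and let $T=L\Delta/\varepsilon^2\ge1$. With high probability, the method finds an $\varepsilon$-approximate $4L$-stationary point using $O(\min\{sT^{3/2},\sqrt{ns}\,T\}\log\log(4n))$ evaluations, up to logarithmic factors in $s$ and $T$. Neither convexity nor gradient sparsity is assumed. Conversely, every randomized method needs $\Omega(sT^{3/2})$ evaluations if $s\ge7$, $T$ is large and $n\ge s^2T^2$.

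**Keywords** Cardinality constraint · Penalty decomposition method · Derivative-free optimization · Evaluation complexity · Lower bounds

**Mathematics Subject Classification** 90C26 · 90C56 · 90C60

## 1 Introduction

We are concerned with minimizing a smooth function of $n$ variables over the vectors with at most $s$ nonzero entries. Compressed sensing [1] and best subset selection [2] are standard examples. Such problems are NP-hard [3], so general algorithms aim at necessary optimality conditions. In increasing order of strength, these include the Lu–Zhang conditions [5], basic feasibility and $L$-stationarity [4].

The penalty decomposition (PD) method of Lu and Zhang [5] solves its subproblems exactly. Lapucci, Levato and Sciandrone [6] replaced the exact solutions by line searches, with or without derivatives. Their main theorems state that cluster points satisfy the Lu–Zhang conditions. Kanzow and Lapucci [7] extended the gradient-based method to geometric constraints.

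When gradients are available, stronger conclusions are known. They hold for projected gradient methods [4, 8], for the method of Birgin and Martínez [10], and for the safeguarded PD method of Mousavi et al. [9], which has an $O(\varepsilon^{-2})$ iteration bound. Replacing gradients by coordinate differences costs $n$ evaluations per iteration. The derivative-free results we know that avoid this factor assume restricted strong convexity with a relaxed sparsity level [11, 12], or approximately sparse gradients [13, 14]. A cardinality constraint implies neither.

Our aim is to determine the cost of stationarity without such assumptions. Let $L$ be a Lipschitz constant of the gradient, let $\Delta$ bound the initial gap to the unconstrained minimum, and let $T=L\Delta/\varepsilon^2\ge 1$. There are two contributions:

- (a) a randomized derivative-free PD method whose cluster points are basic feasible under the assumption of [6] and which, if $L$ is known, reaches $4L$-stationarity within $\varepsilon$ with high probability in $O(\min\{sT^{3/2},\sqrt{ns}\,T\}\log\log(4n))$ evaluations, up to logarithms of $s$ and $T$ (Theorem 4.1);
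- (b) a lower bound $\Omega(sT^{3/2})$ for all randomized methods that use exact function values, valid for $s\ge7$, large $T$ and $n\ge s^2T^2$ (Theorem 5.1).

For comparison, coordinate differences give $O(nT)$. The new results are the two complexity bounds; the asymptotic statement adapts projected gradient arguments [4, 8]. Our method differs from those of [6], and we claim no bound for the latter.

Several tools come from earlier work. Our recovery routine is the scheme of Indyk, Price and Woodruff [15], analyzed in the maximum norm by Kunsch and Wnuk [16] and applied to finite differences by Qiu and Tong [14]. Estimating gradient differences is familiar from variance reduction [17], and recovering changes over dyadic intervals from interior point methods [18]. The lower bound uses sequentially revealed directions as in [19, 20], an information argument in the spirit of [21], and a valley with an oppositely sloped ridge, reminiscent of [22]. Its new ingredient is a chain of arbitrary length that stays in a bounded ball and has no approximate stationary point before its end, even under the cardinality constraint.

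Section 2 recalls the optimality conditions and the PD approach. Section 3 analyzes a PD method with inexact gradients, and Sect. 4 makes it derivative-free. Section 5 contains the lower bounds, and Sect. 6 concludes.

## 2 Background

The problem is
$$\min f(x)\quad\text{s.t.}\quad x\in Y=\{y\in\mathbb R^n:\|y\|_0\le s\},\tag{1}$$
where $0<s<n$. We keep the standing assumption of [6].

**Assumption 2.1** The function $f$ is continuously differentiable and coercive on $\mathbb R^n$.

Given a starting point $x^0\in Y$, let $\mathcal F(L,\Delta)$ be the class of such functions with $L$-Lipschitz gradient and $f(x^0)-\min_{\mathbb R^n}f\le\Delta$. We write $\Pi$ for the set-valued projection onto $Y$, which keeps $s$ entries of largest magnitude. For an index set $S$, $\bar S$ is its complement, and $y_S$ is $y$ with the entries outside $S$ set to zero. All constants in $O(\cdot)$ are absolute.

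**Definition 2.1** A point $y\in Y$

- satisfies the *Lu–Zhang conditions* if $\nabla f(y)_S=0$ for some $S\supseteq\operatorname{supp}y$ with $|S|=s$;
- is *basic feasible* (a *BF-vector*) if this holds for every such $S$;
- is *$\tau$-stationary*, for $\tau>0$, if $y\in\Pi(y-\nabla f(y)/\tau)$.

Each property implies the preceding one, and the converses fail [4, 6].

### 2.1 A Stationarity Measure

For $y\in Y$ and $g\in\mathbb R^n$, define $\chi_\tau(y,g)\ge0$ by
$$\chi_\tau(y,g)^2=2\tau\max_{z\in Y}\Big\{-g^T(z-y)-\frac\tau2\|z-y\|^2\Big\}=\|g\|^2-\tau^2\operatorname{dist}(y-g/\tau,Y)^2,\tag{2}$$
and put $\chi_\tau(y)=\chi_\tau(y,\nabla f(y))$. This is the usual scaled model decrease of a projected gradient step. Without the constraint it would equal $\|\nabla f(y)\|$.

The function $\chi_\tau$ is continuous. The maximizers in (2) are the points $z\in\Pi(y-g/\tau)$, and they satisfy $\|z-y\|\le2\|g\|/\tau$. Thus $y$ is $\tau$-stationary if and only if $\chi_\tau(y)=0$, and it is then $\tau'$-stationary for all $\tau'\ge\tau$.

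**Lemma 2.1** *If $y\in Y$ and $|S|\le s$, then $\|g_S\|\le\chi_\tau(y,g)+\tau\|y_{\bar S}\|$.*

**Proof** Write $\chi=\chi_\tau(y,g)$. Taking $z=(y-g/\tau)_S$ in (2) gives
$$\|g_S\|^2\le\chi^2-2\tau g^Ty_{\bar S}+\tau^2\|y_{\bar S}\|^2 .$$
For $S=\operatorname{supp}y$ this reads $\|g_{\operatorname{supp}y}\|\le\chi$. Hence $|g^Ty_{\bar S}|\le\chi\|y_{\bar S}\|$ for every $S$, and the claim follows. □

### 2.2 The Penalty Decomposition Approach

PD methods alternate between the blocks $x\in\mathbb R^n$ and $y\in Y$ of
$$q_\tau(x,y)=f(x)+\frac\tau2\|x-y\|^2,$$
with penalties $\tau_k\to\infty$ and tolerances $\varepsilon_k\to0$. In particular, they evaluate $f$ at infeasible points, and so will we.

**Remark 2.1** The derivative-free result [6, Theorem 4.1] needs a coupling such as $\tau_k\varepsilon_k\to0$, which is not stated there. Take $f(x)=\frac12\sum_i(x_i-1)^2$, $x^0=0$, $\tau_k=4^{k+1}$ and $\varepsilon_k=2^{-k-1}$. A coordinate step of length $\alpha>\varepsilon_k$ changes $q_{\tau_k}$ by at least $-\alpha+(1+\tau_k)\alpha^2/2>0$. Algorithm 4 of [6] takes no shorter steps, so it stays at the origin, where the Lu–Zhang conditions fail.

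## 3 An Inexact Penalty Decomposition Method with Backtracking

We change the PD scheme in two ways. First, the $x$-update minimizes $q_\tau(\cdot,y)$ with $f$ replaced by a linear model at $y$, so the two block updates together form a hard thresholding step [1, 4]. Second, $\tau_k$ is only an upper limit, and smaller penalties are tried first.

---

**Algorithm 1:** BacktrackingPenaltyDecomposition

**Input:** $x^0\in Y$, $\tau_0>0$, $\varepsilon_0>0$, $\theta>1$. Put $\tau_k=\theta^k\tau_0$ and $\varepsilon_k=2^{-k}\varepsilon_0$.

For $k=0,1,\dots$, set $\ell=1$ and $v^1=x^k$, and do the following.

1. Compute an estimate $g^\ell$ of $\nabla f(v^\ell)$.
2. For $\tau=\tau_0,\dots,\tau_k$:
   - (a) if $\chi_\tau(v^\ell,g^\ell)\le4\varepsilon_k$, go to step 3;
   - (b) set $u=v^\ell-g^\ell/\tau$ and choose $z\in\arg\min_{y\in Y}q_\tau(u,y)=\Pi(u)$;
   - (c) if $f(z)\le f(v^\ell)-\varepsilon_k\|z-v^\ell\|-\varepsilon_k^2/\tau$, set $v^{\ell+1}=z$, increase $\ell$ by one and go to step 1.
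3. Set $x^{k+1}=v^\ell$ and $\hat g^{k+1}=g^\ell$.

**Output:** the sequence $\{x^k\}$.

---

**Proposition 3.1** *Every inner loop is finite, and all points $v^\ell$ lie in the compact set $\{y\in Y:f(y)\le f(x^0)\}$.*

**Proof** Each accepted step is feasible and decreases $f$ by at least $\varepsilon_k^2/\tau_k$. The function $f$ is coercive and bounded below. □

**Theorem 3.1** *Suppose that $\hat g^k-\nabla f(x^k)\to0$. Then $\{x^k\}$ has cluster points, and each of them is a BF-vector. If $\nabla f$ is $L$-Lipschitz, each of them is $\tau_j$-stationary whenever $\tau_j\ge L$.*

**Proof** Cluster points exist by Proposition 3.1. Let $x^{k+1}\to\bar x$ along a subsequence, and put $\bar g=\nabla f(\bar x)$.

Suppose that $\bar x$ is not $\tau_j$-stationary. Then $\chi_{\tau_i}(\bar x)>0$ for all $i\le j$. By continuity, for large $k$ in the subsequence, test 2(a) fails for $\tau_0,\dots,\tau_j$ in the last inner iteration. The trial point for $\tau_j$ is therefore computed and rejected. These trial points are bounded. Passing to a limit, we obtain $d_j$ with $\bar x+d_j\in\Pi(\bar x-\bar g/\tau_j)$ and
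$$f(\bar x+d_j)\ge f(\bar x),\qquad \bar g^Td_j+\frac{\tau_j}2\|d_j\|^2=-\frac{\chi_{\tau_j}(\bar x)^2}{2\tau_j}<0.\tag{3}$$
If $\nabla f$ is $L$-Lipschitz and $\tau_j\ge L$, this contradicts the descent lemma.

If $\bar x$ is not a BF-vector, Lemma 2.1 gives $c>0$ with $\chi_\tau(\bar x)\ge c$ for all $\tau$. Then (3) holds for every $j$. Since $\|d_j\|\le2\|\bar g\|/\tau_j$, differentiability yields $0\le-c^2/(2\tau_j)+o(1/\tau_j)$ as $j\to\infty$, a contradiction. □

The term $\varepsilon_k\|z-v^\ell\|$ in step 2(c) controls the length of the path, which will determine the cost of the gradient estimates.

**Proposition 3.2** *Let $f\in\mathcal F(L,\Delta)$ and $\tau_0=2L$. Suppose that, throughout outer iteration $k$,*
$$\|g^\ell-\nabla f(v^\ell)\|_\infty\le\varepsilon_k/\sqrt{2s}.\tag{4}$$
*Then only $\tau=\tau_0$ is tried, there are at most $1+2L\Delta/\varepsilon_k^2$ inner iterations, and*
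$$\sum_\ell\|v^{\ell+1}-v^\ell\|\le\Delta/\varepsilon_k,\qquad\chi_{4L}(x^{k+1})\le6\varepsilon_k .$$

**Proof** Put $\tau=2L$. For $z\in Y$, the vector $d=z-v^\ell$ has at most $2s$ nonzero entries, so $|(g^\ell-\nabla f(v^\ell))^Td|\le\varepsilon_k\|d\|$. If test 2(a) fails, the descent lemma and (2) show that the trial point satisfies
$$f(z)-f(v^\ell)\le-\frac{8\varepsilon_k^2}\tau-\frac\tau4\|d\|^2+\varepsilon_k\|d\|\le-\frac{4\varepsilon_k^2}\tau-\varepsilon_k\|d\| .$$
So it is accepted. Summing the decreases bounds both the number of iterations and the path length.

In the last inner iteration test 2(a) holds. Hence, for every $z\in Y$,
$$-\nabla f(v^\ell)^Td-\tau\|d\|^2\le\frac{8\varepsilon_k^2}\tau+\varepsilon_k\|d\|-\frac\tau2\|d\|^2\le\frac{17\varepsilon_k^2}{2\tau}.$$
This gives $\chi_{2\tau}(x^{k+1})^2\le34\varepsilon_k^2$. □

## 4 A Randomized Derivative-Free Penalty Decomposition Method

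We now obtain (4) from function values. Fix $\eta>0$ and an unknown vector $w\in\mathbb R^n$. A *measurement* along $a\in[-1,1]^n$ is an approximation of $a^Tw$, and it is *accurate* if its error is at most $\eta/(64n^2)$. Let $J$ be the least positive integer with $1.5^J\ge\log_2n$, so that $J=O(\log\log(4n))$.

The following routine is a version of those in [14–16]. We include a proof because it must cope with measurement errors and with an unknown $\|w\|$.

---

**Algorithm 2:** Recover$(\eta,\delta)$

1. Measure along $\lceil24\ln(4/\delta)\rceil$ independent uniform vectors in $\{\pm1\}^n$. Let $\rho$ be the root mean square of the results.
2. Set $K=\lceil(1+2\rho/\eta)^2\rceil$, $P=\lceil\log_2(2K/\delta)\rceil$, $M_0=2^{17}K$ and $M_j=2^{1+\lceil1.5^j\rceil}$ for $1\le j\le J$. If $PM_0(2J+1)\ge n$, mark all indices and go to step 4.
3. Repeat the following $P$ times. Draw independent uniform labels $h_j(i)\in\{1,\dots,M_j\}$ and signs $\sigma_j(i)$, for $0\le j\le J$ and $1\le i\le n$. For each of the $M_0$ sets $S=\{i:h_0(i)=b\}$:
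   - for $j=1,\dots,J$, let $\alpha$ and $\beta$ be measurements along $\sum_{i\in S}\sigma_j(i)e_i$ and $\sum_{i\in S}\sigma_j(i)h_j(i)e_i/M_j$, and keep in $S$ only the indices with $|M_j\beta-h_j(i)\alpha|<|\alpha|/2$;
   - if exactly one index remains, mark it.
4. Return $\hat w$, where $\hat w_i$ is a measurement along $e_i$ if $i$ is marked, and $\hat w_i=0$ otherwise.

---

**Proposition 4.1** *Let $\delta\in\,]0,1[$ and $\omega=1+\|w\|^2/\eta^2$, and suppose that all measurements are accurate. With probability at least $1-\delta$, we have $\|\hat w-w\|_\infty\le\eta$ and the number of measurements is*
$$O\big(\log(2/\delta)+\min\{n,\ \omega J\log(2\omega/\delta)\}\big).$$

**Proof** For $p$ independent uniform sign vectors $a$, the average of $(a^Tw)^2$ lies in $[\frac12\|w\|^2,\frac32\|w\|^2]$ with probability at least $1-2e^{-p/24}$ [24]. So, with probability at least $1-\delta/2$, we have $\|w\|^2\le K\eta^2$ and $K=O(\omega)$. Condition on such an outcome of step 1. The remaining steps use at most $\min\{n,PM_0(2J+1)\}$ measurements.

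At most $K$ indices satisfy $|w_i|>\eta$, and $K2^{-P}\le\delta/2$. It therefore suffices to show that one repetition marks a given such index $i$ with probability at least $1/2$.

Let $S_j$ be the set of indices that share the labels $h_0,\dots,h_{j-1}$ with $i$, and put
$$X_j=\sum_{i'\in S_j\setminus\{i\}}\sigma_j(i')w_{i'},\qquad X_j'=\sum_{i'\in S_j}\sigma_j(i')\big(h_j(i')-h_j(i)\big)w_{i'} .$$
Their second moments are at most $V_j=K\eta^2/(M_0\cdots M_{j-1})$ and $M_j^2V_j$, respectively. Moreover,
$$\log_2\frac{M_j^2}{M_1\cdots M_{j-1}}\le(2\cdot1.5^j+4)-(2\cdot1.5^j-3)-(j-1)=8-j .$$
By Chebyshev's inequality, $|X_j|\le\eta/4$ and $|X_j'|\le\eta/8$ hold for all $j$, except with probability at most $80\cdot2^8/2^{17}<1/4$. Since $M_J\ge 2n$, we also have $S_{J+1}=\{i\}$ except with probability at most $n/(M_0M_J)\le1/4$.

Suppose that these events hold and that round $j$ starts with $S=S_j$. Since $M_j\le4n^{3/2}$,
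$$|\alpha|>\frac\eta2,\qquad|M_j\beta-h_j(i)\alpha|\le|X_j'|+\frac{2M_j\eta}{64n^2}\le\frac\eta4 .$$
So the label $h_j(i)$ passes the test. At most one integer can pass, so the round ends with $S=S_{j+1}$. By induction, $i$ is marked. □

Recovering every gradient from scratch in this way gives a bound of order $sT^2$, up to logarithms. We recover differences of gradients instead.

For $\ell\ge1$, let $b(\ell)$ be the number of binary digits of $\ell$, and let $\ell^-$ be obtained from $\ell$ by setting its lowest nonzero digit to zero. The chain $\ell,\ell^-,\ell^{--},\dots$ has at most $b(\ell)$ nonzero members, and $b$ is constant on them. Given $\delta\in\,]0,1[$, in outer iteration $k$ put
$$\eta_\ell=\frac{\varepsilon_k}{b(\ell)\sqrt{2s}},\qquad\mu_\ell=\frac{\eta_\ell}{32\tau_0n^3},\qquad\delta_\ell=\frac{\delta}{2^{k+2}\ell^2}.$$

---

**Algorithm 3:** DerivativeFreePenaltyDecomposition

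Run Algorithm 1 with $g^0=0$ and $g^\ell=g^{\ell^-}+\mathrm{Recover}(\eta_\ell,\delta_\ell)$. Each call uses fresh random numbers and the measurements
$$\frac{f(v^\ell+\mu_\ell a)-f(v^\ell)}{\mu_\ell}-\frac{f(v^{\ell^-}+\mu_\ell a)-f(v^{\ell^-})}{\mu_\ell},\tag{5}$$
where the second quotient is omitted if $\ell^-=0$.

---

We can now prove the first main result.

**Theorem 4.1** *Let $\{x^k\}$ be generated by Algorithm 3.*

*(a) Under Assumption 2.1, the conclusions of Theorem 3.1 hold for all inputs and all outcomes of the random choices.*

*(b) Let $f\in\mathcal F(L,\Delta)$, $\tau_0=2L$, $0<\varepsilon\le\varepsilon_0\le\sqrt{L\Delta}$ and $T=L\Delta/\varepsilon^2$. Let $\bar k$ be the first index with $6\varepsilon_{\bar k}\le\varepsilon$. With probability at least $1-\delta$, the feasible point $x^{\bar k+1}$ satisfies $\chi_{4L}(x^{\bar k+1})\le\varepsilon$ and is computed with*
$$O\Big(\min\{sT^{3/2},\sqrt{ns}\,T\}\ \log^4\frac{2sT}\delta\ \log\log(4n)\Big)$$
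*evaluations of $f$.*

**Proof** (a) For $k\ge n$, every call has $P\ge k\ge n$ and marks all indices. Since $\mu_\ell$ is constant along the chain $\ell,\ell^-,\dots$, the measurements (5) telescope. Thus $g^\ell$ is the forward difference gradient at $v^\ell$ with step $\mu_\ell$. These steps tend to zero as $k\to\infty$, and $\nabla f$ is uniformly continuous on compact sets. Hence Theorem 3.1 applies.

(b) Put $w^\ell=\nabla f(v^\ell)-\nabla f(v^{\ell^-})$, omitting the second term if $\ell^-=0$. The quantity (5) differs from $a^Tw^\ell$ by at most $L\mu_\ell n=\eta_\ell/(64n^2)$, so it is accurate.

Conditionally on the past, $w^\ell$ is fixed. The sum of the numbers $\delta_\ell$ over all $k$ and $\ell$ is less than $\delta$. So, with probability at least $1-\delta$, the conclusion of Proposition 4.1 holds in every call. Assume that it does. Adding at most $b(\ell)$ errors of size $\eta_\ell$ gives (4), and Proposition 3.2 yields $\chi_{4L}(x^{\bar k+1})\le\varepsilon$.

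To count evaluations, fix $k\le\bar k$ and put
$$T_k=L\Delta/\varepsilon_k^2\in[4^k,144T],\qquad\Lambda=\log(2sT/\delta),\qquad d_\ell=\|w^\ell\|/\varepsilon_k .$$
There are at most $3T_k$ inner iterations, so $b(\ell)=O(\Lambda)$. The descent lemma gives $\|\nabla f(v^\ell)\|^2\le2L\Delta$, and hence $d_\ell\le3\sqrt{T_k}$.

Divide the indices $\ell$ into $O(\Lambda)$ classes according to their lowest nonzero binary digit. Within a class, the intervals $]\ell^-,\ell]$ are disjoint and only one has $\ell^-=0$. By the bound on the path length, each class contributes at most $T_k+\sqrt{2T_k}$ to $\sum_\ell d_\ell$. Thus
$$\sum_\ell d_\ell=O(\Lambda T_k).\tag{6}$$

By Proposition 4.1, inner iteration $\ell$ uses $O(J\Lambda^3(1+\min\{n,sd_\ell^2\}))$ evaluations, and
$$\min\{n,sd_\ell^2\}\le d_\ell\min\{\sqrt{ns},\,3s\sqrt{T_k}\}.$$
By (6), outer iteration $k$ costs $O(J\Lambda^4T_k\min\{\sqrt{ns},s\sqrt{T_k}\})$ evaluations. Since $T_{k+1}=4T_k$, summing over $k\le\bar k$ completes the proof. □

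## 5 Lower Complexity Bounds

In this section $x^0=0$ and $T=L\Delta/\varepsilon^2$. A *method with $Q$ queries* chooses $Q$ points of $\mathbb R^n$ in turn. Each point is a measurable function of a random seed and of the exact values of $f$ at the earlier points. The last point must lie in $Y$ and is the output. The method may depend on $n,s,L,\Delta,\varepsilon$. It is *successful* if, for each $f\in\mathcal F(L,\Delta)$, its output $y$ satisfies $\chi_{4L}(y)\le\varepsilon$ with probability at least $1/2$.

We construct functions that hide $m$ blocks of about $s/7$ indices each. The blocks must be found one after another, and most of them cost $\Omega(sm^2)$ queries. Below, $\lambda=1/m$, and "$m$ large" means that $m$ exceeds an absolute constant.

### 5.1 A Chain with Few Active Variables

Fix two smooth functions on $\mathbb R$. The function $\phi$ takes values in $[0,1]$, with $\phi=0$ on $]-\infty,2]$ and $\phi=1$ on $[3,\infty[$. The function $R$ satisfies $-1\le R'\le0$, with $R'=-1$ on $[2,3]$ and $R'=0$ outside $]1,4[$.

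For $t\in\mathbb R^m$, put
$$z_j=\max\{t_j-1,0\}^2,\qquad Z=\sum_jz_j,\qquad Z_j=\sum_{i:\,|i-j|\ge2}z_i,$$
with $t_j=z_j=0$ for $j\notin\{1,\dots,m\}$. Let $A=1310$, $B=130$, $D=4000$, and define
$$F^-=\sum_jz_j(Aj-Bt_{j-1})-Dt_1,\qquad F^+=\sum_jz_j\big(A(m+1-j)-Bt_{j+1}\big),$$
$$F(t)=MR(Z)+\frac{M'}2\sum_jz_jZ_j+\lambda(1-\phi(Z))F^-+\lambda\phi(Z)F^+ .$$
The constants $M,M'$ are chosen below. The second term makes nonadjacent variables repel each other. The last two terms move the active variables towards index $1$ when $Z$ is small and towards index $m$ when $Z$ is large.

Collecting the terms that contain $t$ explicitly, we have $F(t)=F_0(z)-\lambda\sum_j\pi_j(z)t_j$, where
$$\pi_j(z)=(1-\phi(Z))\big(Bz_{j+1}+D\,\mathbf 1_{\{j=1\}}\big)+B\phi(Z)z_{j-1}\ge0 .\tag{7}$$
Differentiation gives
$$\partial_jF=2\sqrt{z_j}\,P_j-\lambda\pi_j,\qquad P_j=MR'(Z)+M'Z_j+E_j,\tag{8}$$
where, with $\phi$ and $\phi'$ evaluated at $Z$,
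$$E_j=\lambda\big[(1-\phi)(Aj-Bt_{j-1})+\phi\,(A(m+1-j)-Bt_{j+1})+\phi'\,(F^+-F^-)\big].$$

Let $\mathcal T=\{t:\|t\|_\infty\le5,\ \|t\|_1\le65\}$. On $\mathcal T$, at most $65$ of the $z_j$ are nonzero, and each is at most $16$. Hence $\pi_j=O(1)$ and $|E_j|\le E$ for an absolute constant $E$. Also $E_j\ge0$ unless $2<Z<3$. We set $M=E+11$ and $M'=65(M+E+1)$.

**Lemma 5.1** *Let $m$ be large, $t\in\mathcal T$ and $t_m\le1$. Suppose that*
$$\partial_jF(t)<0\quad\text{whenever }t_j>1.\tag{9}$$
*Then there are a set $\mathcal J$ of at most six indices and an index $j^*\in\mathcal J$ such that*
$$|\partial_iF(t)|=O(\lambda^3)\ \text{ for }i\notin\mathcal J,\qquad\partial_{j^*}F(t)\le-2\lambda,\qquad t_{j^*}\le3 .$$

**Proof** Suppose first that $Z\le2$ and $z_i=0$ for all $i\ge2$. Then $\partial_iF=0$ for $i\ge2$, while $t_1\le3$ and $\partial_1F\le\lambda(2\sqrt2A-D)\le-2\lambda$. We take $\mathcal J=\{1\}$, and exclude this case from now on.

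If $Z\le2$, let $j\ge2$ be the largest index with $z_j>0$. If $Z\ge3$, let $j$ be the smallest such index. In both cases $\pi_j=0$, so (8) and (9) give $P_j<0$. As $E_j\ge0$, this forces $R'(Z)<0$. Thus $1<Z<4$ in all cases, and every $t_i$ is less than $3$.

Let $z_p$ be a largest entry of $z$, so that $z_p\ge1/65$. For $|i-p|\ge2$ we have $Z_i\ge1/65$ and therefore $P_i\ge1$. By (8) and (9), $2\sqrt{z_i}\le\lambda\pi_i$. So
$$P_i\ge1\quad\text{and}\quad z_i=O(\lambda^2)\qquad\text{for }|i-p|\ge2.\tag{10}$$
Let $\mathcal J=\{1\}\cup\{i:|i-p|\le2\}$. For $i\notin\mathcal J$, (7) and (10) give $\pi_i=O(\lambda^2)$, while (8)–(10) give $-\lambda\pi_i\le\partial_iF\le0$. This proves the first assertion. To find $j^*$, we distinguish three cases.

(i) $2<Z<3$. By (10), $M'Z_p\le1$ for large $m$. Hence $P_p\le-M+1+E=-10$ and $\partial_pF\le-20/\sqrt{65}\le-2\lambda$. Take $j^*=p$.

(ii) $Z\le2$. Since $P_j<0$, (10) and the choice of $j$ imply $p\in\{j-1,j\}$. Moreover, $Z_{j-1}\le Z_j$ and $E_{j-1}-E_j\le\lambda(10B-A)=-10\lambda$. So $P_{j-1}\le-10\lambda$, and
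$$\partial_{j-1}F\le-\lambda\big(20\sqrt{z_{j-1}}+130z_j\big)\le-2\lambda,$$
because one of $z_{j-1},z_j$ is at least $1/65$. Take $j^*=j-1$.

(iii) $Z\ge3$. Here $j<m$, since $z_m=0$. In the same way, $p\in\{j,j+1\}$, $Z_{j+1}\le Z_j$ and $E_{j+1}-E_j\le-10\lambda$. Hence $\partial_{j+1}F\le-\lambda(20\sqrt{z_{j+1}}+130z_j)\le-2\lambda$. Take $j^*=j+1$. □

### 5.2 The Hard Functions

Let $s\ge7$ and $r=\lfloor s/7\rfloor$, so that $7r\le s\le13r$. Let $N=r^2m^3$ and $n\ge mN$, and fix disjoint index sets $G_1,\dots,G_m$ of size $N$. For each $j$, draw independently

- a uniformly random subset $I_j\subset G_j$ of size $r$;
- a vector $w_j$ supported on $G_j$, with independent $\mathcal N(0,r/N)$ entries.

Put $a_j=\lambda\mathbf 1_{I_j}+w_j$. Let $\mathcal E$ be the event that $\|w_j\|\le2\sqrt r$ and $\|w_j\|_\infty\le\lambda^{5/4}$ for all $j$. By Chebyshev's inequality and the Gaussian tail bound, $\mathcal E$ fails with probability at most $m/N+2r^2m^4e^{-r\sqrt m/2}$. So $\mathbb P(\mathcal E)\ge3/4$ for large $m$, uniformly in $r$.

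Define scalar functions $\psi$ and $H$ by $\psi(0)=H(0)=0$ and
$$\psi'(\xi)=\min\{1,\max\{0,3-|\xi|/2\}\},\qquad H'(\xi)=\min\{\lambda,\max\{-\lambda,\xi\}\}.$$
Thus $|\psi|\le5$, and $\psi(\xi)=\xi$ for $|\xi|\le4$. Fix a smooth function $\kappa$ equal to $1$ on $]-\infty,400]$ and to $0$ on $[500,\infty[$. For $x\in\mathbb R^n$, put $\tilde x_i=\psi(x_i)$, $t_j(x)=r^{-1}\sum_{i\in I_j}\tilde x_i$ and $z=z(t(x))$, and define
$$f(x)=\sum_iH(x_i)+\kappa\big(\|\tilde x\|^2/r\big)\Big[rF_0(z)-\sum_j\pi_j(z)\,a_j^T\tilde x\Big].\tag{11}$$
Since $\tilde x_i\le5$,
$$t_j(x)>1\ \Longrightarrow\ x_i>1/2\text{ for more than }r/10\text{ indices }i\in I_j.\tag{12}$$

**Lemma 5.2** *There is an absolute constant $L_0\ge1$ such that $f\in\mathcal F(L_0,L_0r)$ on $\mathcal E$.*

**Proof** Let $U$ and $W$ be the matrices with rows $\mathbf 1_{I_j}^T/\sqrt r$ and $a_j^T/\sqrt r$. In each of them the rows have disjoint supports, so $\|U\|\le1$ and $\|W\|\le3$. The second term of (11) equals $r\Psi(\tilde x/\sqrt r)$, where
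$$\Psi(\xi)=\kappa(\|\xi\|^2)\big[F_0(z(U\xi))-\pi(z(U\xi))^TW\xi\big].$$

On a ball of fixed radius, the maps $t\mapsto z$ and $t\mapsto\sum_j\alpha_jz_j$, with $|\alpha_j|\le1$, are bounded and have bounded Lipschitz derivatives, with constants independent of $m$. This property is preserved by sums, products, inner products, bounded linear maps and composition with fixed smooth scalar functions. Since
$$\sum_jz_jZ_j=Z^2-\|z\|^2-2\sum_jz_jz_{j+1},$$
the function $\Psi$ is built by a fixed number of these operations. It vanishes for $\|\xi\|^2\ge500$. Hence $|\Psi|=O(1)$ and $\nabla\Psi$ is $O(1)$-Lipschitz on $\mathbb R^n$. In particular, $f$ is coercive and $f(0)-\min f=O(r)$.

Next, $\partial_if(x)=H'(x_i)+\psi'(x_i)\Gamma_i(x)$, where $\Gamma(x)=\sqrt r\,\nabla\Psi(\tilde x/\sqrt r)$ is $O(1)$-Lipschitz. By the chain rule, $\nabla\Psi(\xi)=\alpha\xi+U^Tp+W^Tp'$ with $|\alpha|,\|p\|,\|p'\|=O(1)$. Each column of $U$ or $W$ has at most one nonzero entry, of magnitude at most $2/\sqrt r$. Together with $|\tilde x_i|\le5$, this gives $\|\Gamma(x)\|_\infty=O(1)$. As $H'$ and $\psi'$ are bounded by $1$ and $1$-Lipschitz, $\nabla f$ is $O(1)$-Lipschitz. □

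**Lemma 5.3** *Let $c_0=1/(120L_0)$ and let $m$ be large. On $\mathcal E$, every $y\in Y$ with $\chi_{4L_0}(y)\le c_0\lambda\sqrt r$ satisfies $t_m(y)>1$.*

**Proof** Suppose that $t_m(y)\le1$. Put $t=t(y)$, $\tau=4L_0$ and $\beta=2c_0\lambda\sqrt r$. Since $s\le13r$, we have $t\in\mathcal T$ and $\|\tilde y\|^2\le325r$. So, near $y$,
$$f(x)=\sum_iH(x_i)+rF(t(x))-\sum_j\pi_j(z)w_j^T\tilde x .$$
On $\mathcal T$, the $\pi_j$ and their partial derivatives in $t$ are $O(1)$. Also $\|\partial t/\partial x_i\|_1\le1/r$ and $\sum_j|w_j^T\tilde y|\le65r\lambda^{5/4}$. Hence every partial derivative of the last sum is $O(\lambda^{5/4})$ at $y$.

The other two terms have gradient $\gamma$ at $y$, where
$$\gamma_i=H'(y_i)+\psi'(y_i)\,\partial_jF(t)\ \text{ for }i\in I_j,\qquad\gamma_i=H'(y_i)\ \text{ for }i\notin\textstyle\bigcup_jI_j .$$
For large $m$, Lemma 2.1 therefore gives
$$\|\gamma_S\|\le\beta+\tau\|y_{\bar S}\|\ \text{ for }|S|\le s,\qquad\text{and so}\qquad\|\gamma_{\operatorname{supp}y}\|\le\beta.\tag{13}$$

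If $t_j>1$ and $\partial_jF(t)\ge0$, then by (12) more than $r/10$ indices of $\operatorname{supp}y$ have $\gamma_i\ge\lambda$. This contradicts (13). Hence (9) holds, and Lemma 5.1 provides $\mathcal J$ and $j^*$.

Let $S_1=\bigcup_{j\in\mathcal J}I_j$, $S_2=\{i\notin S_1:|y_i|>\lambda\}$ and $S=S_1\cup S_2$. Outside $S_1$ we have $\gamma_i=H'(y_i)+O(\lambda^3)$. Thus $|\gamma_i|\ge\lambda/2$ on $S_2$, and (13) gives $|S_2|\le4\beta^2/\lambda^2\le r$. So $|S|\le7r\le s$.

On $\operatorname{supp}y\setminus S$ we have $y_i=H'(y_i)=\gamma_i+O(\lambda^3)$, so $\|y_{\bar S}\|\le2\beta$ for large $m$. By (13),
$$\|\gamma_S\|\le3\tau\beta=\lambda\sqrt r/5 .$$
On the other hand, $t_{j^*}\le3$ and $\tilde y_i\ge-5$ imply that at least $r/9$ indices $i\in I_{j^*}$ have $y_i\le4$. Each of them has $\gamma_i\le-\lambda$: either $\psi'(y_i)=1$ and $\gamma_i\le\lambda-2\lambda$, or $y_i<-4$ and $\gamma_i\le H'(y_i)=-\lambda$. Hence $\|\gamma_S\|\ge\lambda\sqrt r/3$, a contradiction. □

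### 5.3 The Number of Queries

Call $x$ *visible* if $\|\tilde x\|^2<500r$. Every feasible point is visible. At the other points, $f(x)=\sum_iH(x_i)$ whenever $x$ is not visible.

**Proposition 5.1** *Let $q=\lfloor10^{-6}rm^2\rfloor$ and $Q\le mq/2$. A method with $Q$ queries, applied to the random function (11), queries a visible point with $t_m>1$ with probability at most $0.08$.*

**Proof** We may fix the seed of the method. Let $\nu_j$ be the number of the first visible query with $t_p>1$ for some $p\ge j$. Put $\nu_j=\infty$ if there is none, and $\nu_0=0$. Define
$$\mathcal A_j=\{\nu_j\le Q,\ \nu_j-\nu_{j-1}\le q\}.$$
The $\nu_j$ are nondecreasing, so $\nu_m\le Q$ implies that at least $m/2$ of these events occur. By Markov's inequality, it suffices to prove $\mathbb P(\mathcal A_j)\le0.04$. Fix $j$ and condition on $(I_p,w_p)_{p<j}$.

*An auxiliary run.* Answer the queries by formula (11) with $z_p$ replaced by $0$ for all $p\ge j$. By (7), $\pi_p$ then vanishes for $p>j$. The answer at $x$ thus has the form $c_1(x)-c_2(x)\,a_j^T\tilde x$ with fixed functions $c_1,c_2$. Call $x$ *informative* if $c_2(x)\ne0$. For $j\ge2$, an informative point is visible and has $t_{j-1}>1$.

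Stop this run, without answering, when it issues its $Q$-th query or its $(q+1)$-th informative query. Let $\mathcal L$ be the set of indices $i$ such that $x_i>1/2$ in some visible query of the run. A visible point has at most $2000r$ such indices, so always
$$|\mathcal L|\le2000\,rQ\le10^{-3}N.\tag{14}$$

On $\mathcal A_j$, the true and auxiliary answers agree before query $\nu_j$, and at most $q$ of those queries are informative. So the auxiliary run issues query $\nu_j$. By (12),
$$\mathcal A_j\subseteq\big\{|\mathcal L\cap(I_j\cup\dots\cup I_m)|>r/10\big\}.\tag{15}$$

*The blocks $p>j$.* They are independent of $\mathcal L$. By (14), the expected number of their elements in $\mathcal L$ is at most $10^{-3}r$ in total.

*The block $j$.* The set $\mathcal L$ is a function of at most $q$ adaptive linear measurements of $a_j$. By orthonormalizing and padding, we may take exactly $q$ measurements, along orthonormal vectors $u^1,\dots,u^q$ supported on $G_j$, each determined by the earlier answers.

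For $I\subset G_j$, let $\mathbb P_I$ be the law of the answers when $a_j=\lambda\mathbf 1_I+w_j$. Given the earlier answers, the $l$-th one is Gaussian with mean $\lambda\mathbf 1_I^Tu^l$ and variance $r/N$. The chain rule for the Kullback–Leibler divergence gives, for $i\notin I$,
$$\mathrm{KL}(\mathbb P_I\,\|\,\mathbb P_{I\cup\{i\}})=\frac{N\lambda^2}{2r}\,\mathbb E_I\sum_{l=1}^q(u^l_i)^2 .$$

Generate $I_j$ as $I\cup\{i\}$, where $I$ is a uniform subset of size $r-1$ and $i$ is uniform in $G_j\setminus I$. There are at least $N/2$ choices of $i$, so the average divergence is at most $\lambda^2q/r\le10^{-6}$. By (14), the average of $\mathbb P_I(i\in\mathcal L)$ is at most $2\cdot10^{-3}$. The inequalities of Pinsker and Jensen now give $\mathbb P(i\in\mathcal L)\le3\cdot10^{-3}$. Given $I_j$, the index $i$ is uniform in $I_j$ and independent of the run. So $\mathbb E|\mathcal L\cap I_j|\le3\cdot10^{-3}r$.

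The cardinality in (15) thus has mean at most $0.004r$, and Markov's inequality gives $\mathbb P(\mathcal A_j)\le0.04$. □

The second main result follows by scaling.

**Theorem 5.1** *There are absolute constants $c,C>0$ with the following property. If $s\ge7$, $T\ge C$ and $n\ge s^2T^2$, then every successful method uses at least $c\,sT^{3/2}$ queries.*

**Proof** Take $m=\lfloor c_0\sqrt T/L_0\rfloor$, which is large if $C$ is. Then $mN=r^2m^4\le n$. With $\sigma=\sqrt{Lr/\Delta}$, put
$$\hat f(x)=\frac{\Delta}{L_0r}f(\sigma x).$$
On $\mathcal E$, Lemma 5.2 gives $\hat f\in\mathcal F(L,\Delta)$. By (2), the measure $\chi_{4L}$ of $\hat f$ at $y$ is $\sqrt{L\Delta}/(L_0\sqrt r)$ times the measure $\chi_{4L_0}$ of $f$ at $\sigma y$. If the former is at most $\varepsilon$, the latter is at most $c_0\lambda\sqrt r$.

A method applied to $\hat f$ is, after scaling, a method applied to $f$. If it is successful, Lemma 5.3 shows that it queries a visible point with $t_m>1$ with probability at least $\mathbb P(\mathcal E)/2\ge3/8$. By Proposition 5.1, $Q>mq/2\ge c\,sT^{3/2}$. □

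Finally, we show that the weak dependence on $n$ in Theorem 4.1 requires both randomization and infeasible queries, and that it cannot be removed. Part (a) below is the classical argument for Gelfand widths. Part (c) transfers a lower bound of Price and Woodruff [23] and uses their hard distribution.

**Proposition 5.2** *Let $T\ge100$, and consider a successful method with $Q$ queries.*

*(a) If it is deterministic, then $Q>n/2$.*

*(b) If it queries only points of $Y$, then $Q\ge n/(2s)$.*

*(c) In all cases $Q>\ln\ln n$, provided that $n$ is large enough in terms of $s$.*

**Proof** By scaling, let $L=\Delta=1$, so that $\varepsilon\le0.1$. For $\|v\|\le\sqrt2$, the function $\frac12\|x\|^2-v^Tx$ lies in $\mathcal F(1,1)$, and a query reveals only $v^Tx$. If $\chi_4(y)\le\varepsilon$, Lemma 2.1 gives
$$\|y-v_{\operatorname{supp}y}\|\le0.1,\qquad\|v\|_\infty\le0.1+5\|y\|.\tag{16}$$
In particular, $v^Ty=0$ implies $\|v\|_\infty\le0.6$.

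(a) Suppose that $Q\le n/2$, and run the method with $v=0$. The projector onto the orthogonal complement of its queries has trace at least $n/2$, hence a diagonal entry at least $1/2$. So this complement contains a unit vector $v$ with $\|v\|_\infty\ge1/\sqrt2>0.6$. The run for this $v$ is the same, and it fails.

(b) Let $v=e_\iota$ with $\iota$ uniform, and fix the seed. The method fails unless $\iota$ is in the support of a query of the run with $v=0$. That event has probability at most $Qs/n$.

(c) Let $v=e_\iota+w$ with $\iota$ uniform and $w\sim\mathcal N(0,I/(16n))$. With probability tending to one, $\|v\|\le\sqrt2$ and $\sqrt s\|w\|_\infty\le0.01$. Then (16) forces $\iota\in\operatorname{supp}y$. So $\mathbb P(\iota\in\operatorname{supp}y)\ge1/2-o(1)$.

Suppose that $Q\le\ln\ln n$. Fix the seed and orthonormalize the queries. After rescaling, the answer along the next unit vector $u$ is $\zeta=4\sqrt n\,u_\iota+\xi$, where $\xi$ is a fresh standard Gaussian. Let $W_l$ be $n$ times the posterior probability of the true index after $l$ answers, and put $\alpha=1/(12Q)$. For $K\ge1$, each of the following events has probability at most $\alpha$:

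- $W_l\le K$ and $nu_\iota^2>K/\alpha$, since at most $\alpha n/K$ indices $i$ have $nu_i^2>K/\alpha$;
- $|\xi|>\sqrt{K/\alpha}$;
- $|\zeta|\le5\sqrt{K/\alpha}$ and the density of $\zeta$ given the earlier answers is below $\alpha/(10\sqrt{K/\alpha})$ at the observed value.

Outside these events, Bayes' rule shows that $W_l\le K$ implies $W_{l+1}\le4(K/\alpha)^{3/2}$. Iterating from $W_0=1$, we find that, with probability at least $3/4$,
$$W_Q\le\bar K:=(16/\alpha^3)^{1.5^Q}=n^{o(1)}.$$
Therefore $\mathbb P(\iota\in\operatorname{supp}y)\le1/4+s\bar K/n=1/4+o(1)$, a contradiction. □

## 6 Conclusions

We have given a randomized derivative-free PD method whose cluster points are basic feasible under the assumption of [6]. For an objective with a known gradient Lipschitz constant $L$, it reaches approximate $4L$-stationarity with a number of evaluations that grows only doubly logarithmically with the dimension. For $s\ge7$, large $T$ and $n\ge s^2T^2$, Theorems 4.1 and 5.1 show that the randomized complexity of this task is $s(L\Delta)^{3/2}\varepsilon^{-3}$, up to a factor $O(\log^4(sT)\log\log n)$.

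The results are theoretical: they assume exact function values, the constants are large, and we report no experiments. We have not shown that the bound $\sqrt{ns}\,T$ is sharp in moderate dimension, and Theorem 5.1 does not cover $s\le6$. These cases and the exact logarithmic factors remain open.
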